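\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\def\rea{\mathbb{R}}
\def\cK{\mathcal{K}}
\def\cR{\mathcal{R}}
\def\diag{\operatorname{diag}}
\def\dist{\operatorname{dist}}
\def\qed{\hfill$\Box\Box\Box$}

\begin{document}

\title{Voltage regulation in lossless dc--dc converters\\ feeding unknown constant power loads:\\ the largest domain via time reversal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A converter that feeds constant power loads (CPLs) cannot be stabilized globally, because from some states the voltage collapses whatever the switches do. In this paper, it is shown that the need to avoid collapse and divergence is the only obstacle to regulation. The results hold for lossless converters with bidirectional switches, of any order and with any number of switches and CPLs, provided that the linearization at the operating point is controllable. If some causal controller keeps the state bounded and away from collapse under all sufficiently small disturbances, then the same initial state can be steered exactly to every other state with finitely many commutations. Hence all such operating points share one largest domain of attraction. Additionally, under a structural observability condition, a controller that measures only the load voltages, and knows neither the load powers nor the input voltage, achieves robust practical regulation on any prescribed compact subset of this domain. The hypotheses are verified for the buck, boost, buck--boost, \'Cuk, SEPIC and Zeta converters, for every load and all but finitely many duty ratios. The proofs rest on the fact that these circuits are incrementally passive in reversed time.
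\end{abstract}

\section{Introduction}

Tightly regulated converters draw a constant power from the stage that supplies them. Such constant power loads (CPLs) have a negative incremental conductance, and they are a well--known source of oscillations and voltage collapse in dc distribution systems \cite{emadi06}. A designer therefore needs to know from which states, for instance after which load steps, the output voltage can still be brought back to its reference.

For passive loads there is a general answer. The energy in the increment does not grow \cite{sanders92}, and this leads to passivity--based controllers (PBCs) that are globally stabilizing for large classes of topologies \cite{hernandez10}. A CPL reverses the sign in this argument. Regional versions survive when the dissipation of the circuit dominates the load \cite{monshizadeh19}, and for the three second order converters the problem can be studied in the phase plane \cite{onwuchekwa11}.

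The starting point of the present work is \cite{soriano19}, which, following \cite{he17}, treats the lossless buck--boost converter with an unknown CPL. There, an energy shaping controller is combined with a power estimator. The result is local, both states are measured, the input voltage is known, and the design depends on solving a partial differential equation specific to that circuit. Removing the current sensor is proposed as future work in \cite{he17}. Voltage--only designs have since been obtained for second order converters. In \cite{cisneros25} the adaptive scheme concerns a CPL in parallel with a resistor, and in \cite{he26} the load must have a positive incremental conductance and the analysis is local. These works do not determine how large a domain can be achieved, and they do not extend to a general topology.

The approach taken herein uses the wrong sign of the CPL instead of compensating for it. In a lossless converter with CPLs, two trajectories driven by the same input never approach each other, so in reversed time they never separate. For lossless converters with bidirectional switches and an operating point with controllable linearization, the contributions are:
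\begin{itemize}
\item A proof that the states from which collapse and divergence can be robustly avoided are exactly those from which the operating point, and indeed every state, can be reached
\item Explicit bounds on the time and the excursion needed for such a transfer, which also allow for losses
\item An adaptive controller that attains every compact part of this largest domain from the load voltages alone, with unknown load powers and input voltage. A structural observability condition is needed, but excitation is proved rather than assumed
\item Verification of the hypotheses for six classical converters, for which the robustness requirement can also be dropped, up to the boundary of the domain
\end{itemize}

Several ingredients are known. Time reversal has been used to relate converter topologies \cite{hamill97} and to describe null controllable regions of antistable linear systems \cite{hu02}. For nonlinear systems, uniform hyperbolicity turns controllability with small jumps into true controllability \cite{colonius01}. That hypothesis is not available here, since a switch can isolate part of the circuit from the loads. The estimator uses the parameterization of \cite{ortega21}, its probing signal is a short--time version of the universal inputs of \cite{sussmann79}, and the passage from controllability to sampled feedback is in the spirit of \cite{clarke97}.

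Section \ref{sec2} introduces the model and the problem. Section \ref{sec3} states the main results, which are applied to the classical converters in Section \ref{sec4}. Section \ref{sec5} concludes, and the proofs are collected in the Appendix.

\section{System model and control problem formulation}\label{sec2}

\subsection{Model of a lossless converter with CPLs}

Consider a circuit of linear inductors and capacitors, $m$ ideal bidirectional switches and a source $E>0$. CPLs with powers $P_1,\dots,P_\ell>0$ are connected across $\ell\geq1$ of the capacitors. Let $x\in\rea^n$ collect the scaled voltages $\sqrt{C}\,v$ and currents $\sqrt{L}\,i$, with the load voltages first, so that the stored energy is $|x|^2/2$. The average model is
\begin{equation}\label{model}
\begin{aligned}
\dot x&=f(x,u):=J(u)x+b(u)E-G\diag(y)^{-1}P,\\
y&=G^\top x=(x_1,\dots,x_\ell),
\end{aligned}
\end{equation}
where $u\in U:=[0,1]^m$ is the vector of duty ratios, $J(u)=-J(u)^\top$ and $b(u)$ are affine in $u$, and $G$ consists of the first $\ell$ columns of the identity. The state space is
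$$
X:=\{x\in\rea^n\;|\;x_1>0,\dots,x_\ell>0\},
$$
and solutions are always required to lie in $X$. Unlike in \cite{soriano19}, the currents may have either sign.

An \emph{input} is a measurable function with values in $U$. A \emph{word} is an input made of finitely many constant pieces with values in $\{0,1\}^m$. Under a word, \eqref{model} is the switched circuit itself, with no averaging.

Any two solutions $x,z$ with the same input satisfy
\begin{equation}\label{expand}
\frac{d}{dt}\frac{|x-z|^2}{2}=\sum_{k=1}^\ell\frac{P_k(x_k-z_k)^2}{x_kz_k}\geq0 .
\end{equation}

An operating point $(x_\star,u_\star)$, with $f(x_\star,u_\star)=0$ and $u_\star\in(0,1)^m$, is called \emph{regular} if the linearization $(A,B)$ at that point is controllable. Here
\begin{equation}\label{Amat}
A=J(u_\star)+G\diag(P_k/x_{k\star}^2)G^\top .
\end{equation}
Since $A+A^\top\succeq0$, no eigenvalue of $A$ has negative real part. Regularity is thus the same as stabilizability of the linearization.

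\subsection{Control problem formulation}

Write $\theta:=(E,P)$. The adaptive problem is posed under the following assumptions.

\begin{assumption}\label{ass1}
The maps $J$ and $b$ are known, and $\theta$ is an unknown element of an open set $\Theta\subset\rea_{>0}^{1+\ell}$. The desired operating point $(x_\star(\theta),u_\star(\theta))$ is a known smooth function of $\theta$ and is regular for all $\theta\in\Theta$.
\end{assumption}

\begin{assumption}\label{ass2}
Only $y$ is measured. No nonzero subspace of $\ker G^\top$ is invariant under all the matrices $J(u)$, $u\in U$.
\end{assumption}

The last condition says that no part of the circuit is hidden from the loads under every switching sequence.

Let $R=R(\theta)$ be the set of states that some input steers to $x_\star$ in finite time. Every state near a regular $x_\star$ belongs to $R$, so $R$ contains the domain of attraction of every controller. It will be compared with the outcome of a much weaker objective, posed for the disturbed system
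\begin{equation}\label{dist}
\dot x=f(x,u)+w .
\end{equation}

\begin{definition}\label{def1}
A state $x_0$ is \emph{sustainable} if there are $\varepsilon>0$, a compact set $K\subset X$ and a causal map $w\mapsto u$ such that, for every measurable $w$ with $|w(t)|\leq\varepsilon$, the solution of \eqref{dist} from $x_0$ stays in $K$ for all $t\geq0$.
\end{definition}

Causal means that $u$ on $[0,t]$ depends only on $w$ on $[0,t]$. This controller may be discontinuous and may know $x$, $\theta$ and $w$. It is not asked to regulate anything, so limit cycles and chaotic regimes are allowed.

The problem is to decide whether:
\begin{itemize}
\item every sustainable state can be brought to $x_\star$;
\item this can be done with the information allowed by Assumptions \ref{ass1} and \ref{ass2}.
\end{itemize}

\section{Proposed control scheme}\label{sec3}

The solution has three parts:
\begin{enumerate}
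\item Characterizing the largest domain when $x$ and $\theta$ are known
\item Recovering $x$ and $\theta$ from the load voltages in an arbitrarily short time
\item Combining both into an adaptive controller
\end{enumerate}

\subsection{The largest domain of attraction}

The first result converts disturbance rejection into exact steering. It does not involve an operating point, and it allows for losses.

\begin{proposition}\label{prop1}
Consider
\begin{equation}\label{lossy}
\dot x=f(x,u)-Dx+w,\qquad 0\preceq D=D^\top\preceq\lambda I .
\end{equation}
Let $x_0,a\in X$, let $r>0$ and $\varepsilon>\lambda r$, and set
$$
T:=\frac{r}{\varepsilon-\lambda r}.
$$
Suppose that a map $w\mapsto u$, continuous from the closed $\varepsilon$--ball of $C([0,T],\rea^n)$ into $L^1([0,T],U)$, keeps all solutions from $x_0$ in a compact set $K\subset X\cap\{|x-a|\leq r\}$ during $[0,T]$. Then, with $w=0$, some input steers $x_0$ exactly to $a$ at time $T$, and $|x(t)-a|\leq2r$ along the way.
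\end{proposition}

\textit{Proof:} See Section \ref{app1} of the Appendix.

Locally Lipschitz static and dynamic feedback laws with well--posed closed loops define such continuous maps. For a lossless converter $\lambda=0$, so any margin $\varepsilon>0$ suffices, however far the target is. The main result also dispenses with continuity.

\begin{proposition}\label{prop2}
Fix $\theta$ and let $(x_\star,u_\star)$ be a regular operating point of \eqref{model}. Then $R$ is open and equals the interior of its closure. For $x_0\in X$ the following statements are equivalent:
\begin{itemize}
\item[(i)] $x_0$ is sustainable.
\item[(ii)] $x_0\in R$.
\item[(iii)] For every $a\in X$, some word steers $x_0$ exactly to $a$.
\end{itemize}
In particular, $R$ is the same set for all regular operating points.
\end{proposition}

\textit{Proof:} See Section \ref{app2} of the Appendix.

Consequently, moving the voltage reference or tolerating a sustained oscillation after a load step cannot robustly save a state from which the original reference is unreachable.

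\begin{remark}
A transfer from near $x_\star$ to any $a\in X$ can be computed by running the PBC of \cite{sanders92} in reversed time $\sigma$:
$$
\frac{dz}{d\sigma}=-f(z,u),\quad u=\operatorname{sat}_U\big(u_\star+B^\top\tilde z\big),\quad z(0)=a,
$$
where $\tilde z:=z-x_\star$. Indeed,
$$
\frac{d}{d\sigma}\frac{|\tilde z|^2}{2}=-\sum_k\frac{P_k\tilde z_k^2}{z_kx_{k\star}}-\tilde z^\top B(u-u_\star)\leq0 .
$$
By \eqref{floor} below, $z$ stays in a compact subset of $X$. Along solutions on which this derivative vanishes, $G^\top\tilde z=0$, $B^\top\tilde z=0$ and $d\tilde z/d\sigma=A^\top\tilde z$, so $\tilde z=0$ by regularity. LaSalle's principle gives $z\to x_\star$. Played backwards, this solution leads from arbitrarily near $x_\star$ to $a$ inside the ball $|x-x_\star|\leq|a-x_\star|$. Taking for $a$ the equilibrium of a new load prepares the converter for an \emph{announced} load step of any size.
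\end{remark}

\begin{remark}
Proposition \ref{prop2} fails under arbitrary losses. A buck converter with inductor resistance $r_L$ has two equilibria when $u_\star E>2\sqrt{r_LP}$, both with controllable linearization. The upper one is asymptotically stable if $C$ is large. If $u$ is confined to a narrow interval around $u_\star$, that equilibrium is sustainable but cannot be steered to the lower one.
\end{remark}

\subsection{State and parameter estimator}

Once $y$ is regarded as a known signal, \eqref{model} is linear in $p:=(x(0),E,P)$. That is, $x(t)=M(t)p$, where
\begin{equation}\label{regressor}
\dot M=J(u)M+\big[\,0_{n\times n}\;\;\;b(u)\;\;\;-G\diag(y)^{-1}\big]
\end{equation}
and $M(0)=[\,I\;\;0\;\;0\,]$. The least squares estimate over the duration of a probing word is
\begin{equation}\label{estimator}
\hat p:=\Gamma^{-1}\!\int M^\top Gy\,dt,\qquad \Gamma:=\int M^\top GG^\top M\,dt .
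\end{equation}

\begin{proposition}\label{prop3}
Let Assumptions \ref{ass1} and \ref{ass2} hold. For every compact $\cK\subset X\times\Theta$ and every $\tau>0$ there is a word of duration at most $\tau$ such that $\Gamma\succ0$ and $\hat p=p$ for all $p\in\cK$. For this word there is $c>0$ such that $|\hat p-p|\leq c\delta$ for all $p\in\cK$ whenever the disturbance and the measurement noise are bounded by a sufficiently small $\delta$.
\end{proposition}

\textit{Proof:} See Section \ref{app3} of the Appendix.

\subsection{Adaptive voltage--only controller}

The controller repeats a fixed cycle. It applies a probing word and evaluates \eqref{estimator}. Then it applies a constant duty ratio $\kappa(\hat p)$, by pulse width modulation, during a time $T$. The map $\kappa$ is defined by the finite recursion \eqref{recursion} in the Appendix. Let
$$
\cR:=\{(x,\theta)\in X\times\Theta\;|\;x\text{ is sustainable for }\theta\}.
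$$

\begin{proposition}\label{prop4}
Let Assumptions \ref{ass1} and \ref{ass2} hold.
\begin{itemize}
\item[(a)] For every compact $\cK\subset\cR$ and every $\beta>0$ there are a controller of the above form, a compact set $K\subset X$ and $\delta>0$ with the following property. For all $(x(0),\theta)\in\cK$, and all disturbances and measurement noises bounded by $\delta$, the state of the switched converter stays in $K$ and
$$
\limsup_{t\to\infty}|x(t)-x_\star(\theta)|\leq\beta .
$$
\item[(b)] Without disturbances and noise, and allowing commutations to accumulate at $t=0$, a single causal controller that measures only $y$ brings $x$ to $x_\star(\theta)$ in finite time from every $(x(0),\theta)\in\cR$.
\end{itemize}
\end{proposition}

\textit{Proof:} See Section \ref{app4} of the Appendix.

Neither conclusion is possible at any point outside $\cR$, even with full knowledge of $x$ and $\theta$. This follows from Definition \ref{def1} for (a) and from Proposition \ref{prop2} for (b). Part (a) covers small unknown parasitic resistances, since they act as a small disturbance on $K$. Its controller keeps no memory between cycles. After a step in $E$ or $P$, the conclusion therefore applies again if the next cycle starts in $\cK$.

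\section{Application to the classical converters}\label{sec4}

Let $s:=1-u$. All the models in Table \ref{tab} have the form \eqref{model} with $m=\ell=1$. The Zeta converter reduces to the \'Cuk equations when the voltage of its coupling capacitor is shifted by $E$. Each model has exactly one equilibrium for each $u_\star\in(0,1)$.

\begin{table}[!ht]
\caption{Average models with a CPL.}\label{tab}
\centering
\begin{tabular}{lll}
\hline
Converter & Inductors & Capacitors\\
\hline
Buck & $L\dot i=uE-v$ & $C\dot v=i-P/v$\\
Boost & $L\dot i=E-sv$ & $C\dot v=si-P/v$\\
Buck--boost & $L\dot i=uE-sv$ & $C\dot v=si-P/v$\\
\'Cuk, Zeta & $L_1\dot i_1=E-sv_1$ & $C_1\dot v_1=si_1-ui_2$\\
 & $L_2\dot i_2=uv_1-v$ & $C\dot v=i_2-P/v$\\
SEPIC & $L_1\dot i_1=E-s(v_1+v)$ & $C_1\dot v_1=si_1-ui_2$\\
 & $L_2\dot i_2=uv_1-sv$ & $C\dot v=s(i_1+i_2)-P/v$\\
\hline
\end{tabular}
\end{table}

\begin{proposition}\label{prop5}
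For each converter in Table \ref{tab} and all positive values of $E$, $P$, the inductances and the capacitances:
\begin{itemize}
\item[(a)] The subspace condition of Assumption \ref{ass2} holds, and all but finitely many $u_\star\in(0,1)$ give a regular operating point. There are no exceptions for the buck and boost converters. For the buck--boost converter the only exception is $CEv_\star^3=LP^2$.
\item[(b)] Let $R$ be the common domain of the regular operating points. Every solution of \eqref{model} that stays in a compact subset of $X$ for all $t\geq0$, under any input, starts in the closure of $R$. Hence $R$ is the interior of the set of initial states of such solutions.
\end{itemize}
\end{proposition}

\textit{Proof:} See Section \ref{app5} of the Appendix.

For a given reference $v_\star$, Assumption \ref{ass1} holds with $\Theta$ the open set of pairs $(E,P)$ for which $v_\star$ is assignable and regular. Inside $R$, the output voltage alone is then enough for regulation. Outside its closure, every input leads to $\inf_t v(t)=0$ or to an unbounded state.

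\section{Conclusions}\label{sec5}

For lossless converters with bidirectional switches, CPLs and a regular operating point, robust avoidance of collapse and divergence has been shown to be equivalent to exact controllability. Under a structural observability condition, no part of the resulting domain is lost by ignoring the currents, the load powers and the input voltage. The domain is not given in closed form. The size of the recursion that defines the controller, its switching frequency and its noise margin have not been quantified either, and they may deteriorate near the boundary of the domain. The results thus fix the limit against which simpler designs can be measured.

\appendix

\subsection{Preliminaries}\label{app0}

The following standard facts are used \cite{agrachev04,sontag98}. The \emph{vertex fields} are the analytic fields $f(\cdot,u)$, $u\in\{0,1\}^m$. The \emph{rank} at $x$ is the dimension of their Lie algebra evaluated at $x$.
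\begin{itemize}
\item[F1.] For dynamics affine in $u\in U$, a solution on a compact interval is a uniform limit of solutions generated by words with the same initial state, or with the same final state. A uniform limit of solutions that lie in a compact subset of $X$ is a solution.
\item[F2.] At a regular operating point the rank is $n$, and every nearby state can be steered to $x_\star$.
\item[F3.] (Nagano) The rank is constant along the flows of the vertex fields.
\item[F4.] Suppose the rank is $n$ throughout $X$. Then any two points are joined by forward and backward flows of the vertex fields (Chow). Moreover, every neighborhood of a point $x$ contains a nonempty open set of states reached from $x$ by words, and another from which $x$ is reached by words (Krener).
\end{itemize}

\emph{Solutions exist for all backward times.} Consider \eqref{lossy} with $w=0$ in reversed time $\sigma$, under any input. Then
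$$
\frac{d}{d\sigma}\frac{|z|^2}{2}\leq\lambda|z|^2+|b(u)E|\,|z|+\sum_kP_k,
$$
so $z$ is bounded on bounded intervals, uniformly in the input. On any interval where the affine terms of the vector field are bounded by $c_0>0$, one has $dz_k/d\sigma\geq P_k/z_k-c_0$ for $k\leq\ell$. Hence $d(z_k^2)/d\sigma\geq P_k$ whenever $z_k\leq P_k/(2c_0)$, and
\begin{equation}\label{floor}
z_k(\sigma)^2\geq\min\Big\{z_k(0)^2+P_k\sigma,\;\frac{P_k^2}{4c_0^2}\Big\}.
\end{equation}
Thus, over a bounded interval, all backward solutions from a given point stay in one compact subset of $X$.

\subsection{Proof of Proposition \ref{prop1}}\label{app1}

Fix $\nu\in(0,r)$. Given a continuous $w$ with $|w|\leq\varepsilon$, let $u$ and $x$ be the corresponding input and solution. Let $z$ be the \emph{undisturbed} solution with the same input and with \emph{final} value $z(T)=a$. Set $\Delta:=x-z$ and
$$
\Psi(w):=\frac{\varepsilon\Delta}{\max\{|\Delta|,\nu\}} .
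$$
Both $x$ and $z$ lie in a compact convex subset of $X$ that does not depend on $w$. Hence $\Psi$ is continuous, by Gronwall's inequality, and its values are uniformly Lipschitz functions of time. Since $\Psi$ maps the $\varepsilon$--ball into itself, Schauder's theorem gives a fixed point.

At the fixed point, the computation in \eqref{expand} yields
$$
\frac{d|\Delta|}{dt}\geq\varepsilon-\lambda|\Delta|\qquad\text{whenever }|\Delta|\geq\nu .
$$
Also $|\Delta(T)|\leq r$ and $\lambda r<\varepsilon$. Going backwards from $T$, therefore, $|\Delta|$ never exceeds $r$, and it decreases at rate at least $\varepsilon-\lambda r$ while it is above $\nu$. It follows that $|z(0)-x_0|\leq\nu$ and $|z(t)-a|\leq2r$ on $[0,T]$.

Let $\nu\to0$. By the Arzel\`a--Ascoli theorem and F1, a subsequence of these solutions $z$ converges to the required one.\qed

\subsection{Proof of Proposition \ref{prop2}}\label{app2}

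The set $R$ is open by F2 and continuous dependence on the initial state. The implication (iii)$\Rightarrow$(ii) is immediate.

\emph{Step 1: (ii)$\Rightarrow$(i).} Apply the input that steers $x_0$ to $x_\star$, and afterwards a linear feedback that stabilizes $(A,B)$. For small $\varepsilon$, the first phase of every disturbed solution ends in a small ellipsoid around $x_\star$. This ellipsoid is invariant during the second phase, and the feedback takes values in $U$ on it. Hence $x_0$ is sustainable.

This map $w\mapsto u$ is continuous on every finite horizon. Proposition \ref{prop1} with $\lambda=0$ and $r$ large then shows that
\begin{equation}\label{reach}
\text{every point of $R$ can be steered to every point of $X$.}
\end{equation}

\emph{Step 2: the rank is $n$ everywhere.} By \eqref{reach} and F1, any $a\in X$ is reached by words from points arbitrarily close to $x_\star$. The rank is $n$ near $x_\star$ by F2, hence at $a$ by F3. So F4 applies.

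In particular, if $R$ is dense in a neighborhood of $x$, then $x$ can be steered to a point of $R$, and so $x\in R$. Thus $R$ is the interior of its closure.

\emph{Step 3: (ii)$\Rightarrow$(iii).} By F4 there is a nonempty open set $O$ from which $a$ is reached by words. By \eqref{reach} and F1, some word steers $x_0$ into $O$.

\emph{Step 4: the distance to $R$ cannot decrease.} Let $d(x):=\dist(x,R)$. Take a solution $x$ of \eqref{model} on $[0,t]$ and a point of $R$. Let $z$ be the solution with the same input that ends at this point at time $t$. It exists by Section \ref{app0}, and $z(0)\in R$. By \eqref{expand}, $d(x(0))\leq|x(0)-z(0)|\leq|x(t)-z(t)|$. Taking the infimum gives
\begin{equation}\label{mono}
d(x(0))\leq d(x(t)).
\end{equation}

\emph{Step 5: a compact set that can be steered into its interior.} Let $x_0$ be sustainable. Let $S\subset K$ be the set of all states visited, under all admissible disturbances, with the controller of Definition \ref{def1}. Let $\Lambda$ be a Lipschitz constant of $f$ in $x$ on a compact convex neighborhood of $K$ in $X$. Choose $\rho>0$ such that this neighborhood contains all points within $2\rho$ of $K$, and $2\Lambda\rho\leq\varepsilon/2$. Set
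$$
Q:=\{x\;|\;\dist(x,S)\leq\rho\}.
$$
The claim is that the undisturbed system can be steered from any $q\in Q$ to the interior of $Q$.

Choose a disturbance and a time $t_0$ with $|q-x(t_0)|<2\rho$. Let $z$ be the undisturbed solution with $z(t_0)=q$, driven by the input that the controller produces for $x$, and let $\Delta:=z-x$. Redefine the disturbance after $t_0$ so that $x$ pursues $z$, as in extremal aiming \cite{krasovskii88}. On successive intervals $[t_j,t_{j+1})$ of length $\rho/(24\varepsilon)$, set
$$
w:=\varepsilon\,\Delta(t_j)/|\Delta(t_j)|,
$$
and stop as soon as $|\Delta(t_j)|<\rho$. By causality, $\Delta(t_j)$ depends only on the values of $w$ already chosen, so the construction is well defined.

While $|\Delta|\leq2\rho$ one has $|\dot\Delta|\leq3\varepsilon/2$. Over one interval, $\Delta$ thus moves by at most $\rho/16$, and $\Delta/|\Delta|$ by at most $1/8$. Consequently
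$$
\frac{d|\Delta|}{dt}\leq2\Lambda\rho-\frac{7\varepsilon}{8}<-\frac{\varepsilon}{4}.
$$
So $|\Delta|$ remains below $2\rho$, which keeps $z$ in $X$, and it falls below $\rho$ in finite time. At that time $x\in S$, and $z$ is in the interior of $Q$.

\emph{Step 6: (i)$\Rightarrow$(ii).} Let $\bar d$ be the maximum of $d$ on $Q$. By Step 5 and \eqref{mono}, it is attained at an interior point of $Q$. By F4, a nonempty open subset of $Q$ is reachable from this point, and by \eqref{mono}, $d\equiv\bar d$ on that subset.

A distance function cannot be a positive constant on an open set, because it decreases along the segment towards a nearest point. Hence $\bar d=0$. So $R$ is dense near $x_0$, and $x_0\in R$ by Step 2.\qed

\subsection{Proof of Proposition \ref{prop3}}\label{app3}

A vector $\xi=(\Delta(0),\tilde E,\tilde P)$ lies in $\ker\Gamma$ if and only if $G^\top\Delta\equiv0$ along
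\begin{equation}\label{variation}
\dot\Delta=J(u)\Delta+b(u)\tilde E-G\diag(y)^{-1}\tilde P .
\end{equation}
Regard \eqref{model} and \eqref{variation} as one analytic system $\dot q=F_u(q)$, affine in $u$, with state $q=(x,\theta,\Delta,\tilde E,\tilde P)$. Let $\mathcal O$ consist of the components of $G^\top\Delta$ and all their iterated Lie derivatives along the fields $F_u$, $u\in\{0,1\}^m$. Let $Z$ be the common zero set of $\mathcal O$.

\emph{Step 1: $\Delta$, $\tilde E$ and $\tilde P$ vanish on $Z$.} The span of $\mathcal O$ is closed under differentiation along every $F_u$, $u\in U$. By analyticity, $Z$ is invariant under the forward and backward flows of these fields. Equation \eqref{variation} is linear, so it is solvable as long as $x\in X$. By Step 2 of Section \ref{app2} and F4, a point of $Z$ can therefore be moved inside $Z$ to any prescribed value of $x$, with $\theta$, $\tilde E$ and $\tilde P$ unchanged.

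Fix $k\leq\ell$. Move $x$ to the point obtained from $x_\star$ by making the $k$--th coordinate very small, and apply a constant input. Then $d(x_k^2)/dt\leq-P_k$, so $x_k\to0$ in a very short time, while the other coordinates hardly move. On $Z$,
$$
\tilde P_k=x_k\big[J(u)\Delta+b(u)\tilde E\big]_k,\qquad \frac{d}{dt}\frac{|\Delta|^2}{2}=\Delta^\top b(u)\tilde E .
$$
The second identity keeps $\Delta$ bounded, and then the first gives $\tilde P_k=0$.

Next move $x$ to $x_\star$ and apply $u_\star$. The vector $\zeta:=E\Delta-\tilde Ex_\star$ satisfies $G^\top\zeta=-\tilde Ey$ and
$$
\dot\zeta=J(u_\star)\zeta+\tilde E\,G\diag(y)^{-1}P .
$$
Hence $\frac{d}{dt}|\zeta|^2=-2\tilde E^2\sum_kP_k$ for all $t\geq0$, which forces $\tilde E=0$.

With $\tilde E=0$ and $\tilde P=0$, the functions in $\mathcal O$ are the components of $G^\top J(u_1)\cdots J(u_j)\Delta$, $j\geq0$. Their common kernel lies in $\ker G^\top$ and is invariant under every $J(u)$. By Assumption \ref{ass2}, $\Delta=0$.

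\emph{Step 2: short words test every function in $\mathcal O$.} Call a smooth function $\varphi$ \emph{testable} if the following holds. For every compact set $\mathcal Q$ and every $\eta>0$ there is a word of duration at most $\eta$, along which all solutions from $\mathcal Q$ exist, such that
$$
q(0)\in\mathcal Q,\;\;G^\top\Delta\equiv0\quad\Longrightarrow\quad|\varphi(q(0))|\leq\eta .
$$
The components of $G^\top\Delta$ are testable.

Let $\varphi$ be testable and let $u$ be a vertex. For small $t$, take a word $\omega$ that tests $\varphi$, with $\eta=t^2$, on a fixed compact neighborhood of $\mathcal Q$. Apply $\omega$, then $u$ for a time $t$, then $\omega$ again. If the first copy of $\omega$ starts at $q\in\mathcal Q$, the second starts at $q'=q+tF_u(q)+O(t^2)$. If $G^\top\Delta\equiv0$ throughout, then $|\varphi(q)|\leq t^2$ and $|\varphi(q')|\leq t^2$, so $L_{F_u}\varphi(q)=O(t)$. The constants do not depend on $q$ or $\omega$. Thus $L_{F_u}\varphi$ is testable, and by induction so is every element of $\mathcal O$.

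\emph{Step 3: the probing word.} By Step 1, the compact set $\mathcal Q:=\cK\times\{|\xi|=1\}$ does not meet $Z$. So there are $\varphi_1,\dots,\varphi_N\in\mathcal O$ and $c_1>0$ with $\max_j|\varphi_j|\geq c_1$ on $\mathcal Q$. Concatenate words that test these functions on a compact neighborhood of $\mathcal Q$, with a common $\eta\leq\tau/N$. If $G^\top\Delta\equiv0$ along a solution from $\mathcal Q$, then $\varphi_j(q(0))=O(\eta)$ for all $j$. This is impossible for small $\eta$.

Hence $\Gamma\succ0$ on $\cK$, uniformly by compactness, and $y=G^\top Mp$ gives $\hat p=p$. Disturbances and noise of size $\delta$ change the measured $y$, and so $M$ and $\Gamma$, by $O(\delta)$ uniformly on $\cK$. The error bound follows.\qed

\subsection{Proof of Proposition \ref{prop4}}\label{app4}

By Proposition \ref{prop2}, $(x,\theta)\in\cR$ if and only if $x\in R(\theta)$. Write $p=(x,\theta)$, and let $\phi_t(p,u)$ be the flow of \eqref{model} under a constant input, with $\dot\theta=0$.

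\emph{Step 1: the local law.} Let $\Theta_0\subset\Theta$ be a compact neighborhood of the projection of $\cK$. The positive definite solution $\Pi(\theta)$ of $A^\top\Pi+\Pi A-\Pi BB^\top\Pi+I=0$ is smooth in $\theta$. Define
$$
\kappa_0(p):=u_\star-B^\top\Pi(x-x_\star),\quad V(p):=|\Pi^{1/2}(x-x_\star)|,
$$
and $W_0:=\{p\;|\;\theta\in\Theta_0,\;V(p)\leq r\}$. For small $r$, one has $W_0\subset X\times\Theta$ and $\kappa_0(W_0)\subset U$. Also, at $p\in W_0$ the derivative of $V^2$ under $\kappa_0(p)$ is bounded above by a fixed negative multiple of $V^2$. Holding the input for a time $t$ changes this derivative by $O(tV(p)^2)$. So there are $\alpha,T_0>0$, with $\alpha T_0<1$, such that
\begin{equation}\label{local}
V\big(\phi_t(p,\kappa_0(p))\big)\leq(1-\alpha t)V(p)
\end{equation}
for all $p\in W_0$ and $t\in[0,T_0]$.

\emph{Step 2: the map $\kappa$.} By F1, each $p\in\cK$ is steered to $\{V<r/2\}$ by a word with dyadic durations. The same word works on a compact neighborhood of $p$ in $\cK$. A finite subcover gives $T\leq T_0$ and $N$ such that each of these finitely many words consists of at most $N$ constant pieces of length $T$. The resulting arcs form a compact set, and their endpoints form a compact subset of the interior of $W_0$.

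Let $\cK_1\subset X\times\Theta$ be a compact neighborhood of the arcs. Denote by $\mathcal B_\eta(p)$ the closed ball of radius $\eta$, and define, for $j<N$,
\begin{equation}\label{recursion}
\begin{aligned}
W_{j+1}:=W_j\cup\big\{p\;\big|\;&\exists u\in U:\;\phi_{[0,T]}(p,u)\subset\cK_1,\\
&\mathcal B_\eta(\phi_T(p,u))\subset W_j\big\}.
\end{aligned}
\end{equation}
Let $\kappa=\kappa_0$ on $W_0$. On $W_{j+1}\setminus W_j$, let $\kappa(p)$ be an input $u$ as in \eqref{recursion}. Use $u=0$ elsewhere, and also if \eqref{estimator} is undefined.

For small $\eta$, the set $W_N$ contains the $\eta$--neighborhood of $\cK$. To see this, let $q_0,\dots,q_{N'}$ be the samples of one of the arcs, and let $\Lambda$ be a Lipschitz constant of $\phi_T$ near the arcs. Put $\eta_0=\eta$ and $\eta_{i+1}=\Lambda\eta_i+\eta$. For small $\eta$, uniformly over the arcs, $\mathcal B_{\eta_{N'}}(q_{N'})\subset W_0$, and the pieces starting in $\mathcal B_{\eta_i}(q_i)$ stay in $\cK_1$. Backward induction gives $\mathcal B_{\eta_i}(q_i)\subset W_{N'-i}$. Fix such an $\eta$.

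\emph{Step 3: proof of (a).} Let $\cK_2\subset X\times\Theta$ be a compact neighborhood of $\cK_1\cup W_0$. Use the probing word of Proposition \ref{prop3} for $\cK_2$ and $\tau$, with its constant $c$. Let $h$ be the modulation period. Denote by $p_j$ the true value at the start of the $j$--th cycle and by $\hat p_j$ its estimate.

Suppose $p_j\in\cK_2$ and $\hat p_j\in W_N$. By averaging and Gronwall's inequality, the true trajectory during the cycle stays within $O(\tau+h+\delta+c\delta)$ of the arc $\phi_{[0,T]}(\hat p_j,\kappa(\hat p_j))\subset\cK_1\cup W_0$, and ends equally close to its endpoint. The implied constant does not depend on the probing word.

Given a small $\mu\leq\eta$, choose first $\tau$ and $h$, and then $\delta$, so that this deviation and $c\delta$ are both at most $\mu/2$. Then $p_{j+1}\in\cK_2$ and
$$
\big|\hat p_{j+1}-\phi_T(\hat p_j,\kappa(\hat p_j))\big|\leq\mu .
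$$
Initially $\hat p_0\in W_N$. If $\hat p_j\in W_i\setminus W_{i-1}$ with $i\geq1$, then $\hat p_{j+1}\in W_{i-1}$ by \eqref{recursion}. So the estimate enters $W_0$ within $N$ cycles. From then on, \eqref{local} gives
$$
V(\hat p_{j+1})\leq(1-\alpha T)V(\hat p_j)+c_V\mu,
$$
where $c_V$ is a Lipschitz constant of $V$ near $W_0$. For small $\mu$, one has $c_V\mu\leq\alpha Tr$, and all estimates of $\theta$ lie in $\Theta_0$. Hence $\hat p_j$ stays in $W_0$, and $\limsup_jV(\hat p_j)\leq c_V\mu/(\alpha T)$.

The true trajectory stays in $\cK_2$ and within $\mu$ of the arcs. By \eqref{local}, $\limsup_t|x(t)-x_\star(\theta)|=O(\mu)$, which is at most $\beta$ for small $\mu$.

\emph{Step 4: proof of (b).} Take an increasing sequence of compact subsets of $X\times\Theta$ whose interiors cover it. Let $\omega_j$ be a probing word for the $j$--th set, of duration at most $2^{-j}$. Starting at $t=0$, apply them in the order $\dots,\omega_3,\omega_2,\omega_1$. For any initial condition, $\omega_j$ starts inside the $j$--th set for all large $j$. Hence $(x,\theta)$ is known exactly at every positive time.

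At the end of $\omega_j$, stop probing if $j=1$, or if the model predicts that $\omega_{j-1}$ would not lead to a point of $R(\theta)$. Since $R(\theta)$ is open, this does not happen for large $j$. There is therefore a first stopping time, and at that time $x\in R(\theta)$. Then apply a word that steers $x$ to $x_\star(\theta)$, which exists by Proposition \ref{prop2}.\qed

\subsection{Proof of Proposition \ref{prop5}}\label{app5}

Components are written in the physical variables of Table \ref{tab}.

\emph{Step 1: Assumption \ref{ass2}.} Consider an invariant subspace on which $v=0$. For the second order converters, $u=0$ gives $i=0$. For the \'Cuk converter one obtains in turn $i_2=0$, then $v_1=0$ (with $u=1$), then $i_1=0$ (with $u=0$). For the SEPIC one obtains $i_1+i_2=0$ (with $u=0$), then $v_1=0$ and $i_2=0$ (with $u=1$). In each case the subspace is zero.

\emph{Step 2: regularity.} The buck case is immediate. With $\chi=0$ for the boost and $\chi=1$ for the buck--boost converter, a direct computation gives
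$$
\det[\,B\;\;AB\,]=\frac{v_\star+\chi E}{L^2C^2}\Big(CE-\chi\frac{LP^2}{v_\star^3}\Big).
$$

For the \'Cuk converter and the SEPIC, the Kalman determinant is rational in $u_\star$. It thus suffices to prove regularity for small $s=1-u_\star$. In both cases $v_\star=u_\star E/s$, so $g:=P/v_\star^2=O(s^2)$.

Let $\Sigma$ be the matrix that changes the sign of the currents. In the scaled coordinates, \eqref{Amat} gives $A^\top=\Sigma A\Sigma$. By the Hautus test, loss of controllability yields a unit eigenvector $\xi=(i_1,i_2,v_1,v)$ of $A$, with eigenvalue $\mu$, such that $B^\top\Sigma\xi=0$. This last condition reads
$$
i_1+i_2=-\frac{sP}{u_\star E^2}\,\bar v,
$$
where $\bar v:=v_1$ for the \'Cuk converter and $\bar v:=v_1+v$ for the SEPIC. Suppose that it holds along a sequence $s\to0$, and pass to a convergent subsequence. In the limit,
$$
i_1+i_2=0,\qquad \mu i_1=0,\qquad \mu C_1v_1=-i_2,
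$$
so $i_1=i_2=0$. The equation of the second inductor then gives $\bar v=v$ in the limit. Since $|\xi|=1$, this common value is not zero.

Along the sequence, $\mu L_1i_1=-s\bar v$, and therefore $|\mu/s|\to\infty$. On the other hand,
\begin{align*}
\mu(C_1v_1+u_\star Cv)&=si_1+u_\star gv&&\text{(\'Cuk)},\\
\mu Cv&=s(i_1+i_2)+gv&&\text{(SEPIC)},
\end{align*}
so $\mu/s\to0$. This contradiction proves (a).

\emph{Step 3: a limiting pair of solutions.} Let $x$ be a solution that stays in a compact subset of $X$, and suppose $d(x(0))>0$. By \eqref{mono}, $d(x(t))$ is nondecreasing and has a limit $d_\infty>0$.

Let $z^j$ be a solution on $[0,2j]$ with the same input, ending at a point of $R$ within $d_\infty+1/j$ of $x(2j)$. Then $z^j$ lies in $R$, and by \eqref{expand},
$$
d(x(t))\leq|x(t)-z^j(t)|\leq d_\infty+1/j .
$$
By \eqref{floor}, on $[0,2j-1]$ all the $z^j$ lie in one compact subset of $X$. Shift time by $j$, and apply the Arzel\`a--Ascoli theorem and F1 to the pair. This gives solutions $\bar x,\bar z$, defined on all of $\rea$ and contained in a compact subset of $X$, with a common input $u$. The solution $\bar z$ lies in the closure of $R$, and $\Delta:=\bar x-\bar z$ satisfies $|\Delta|\equiv d(\bar x)\equiv d_\infty$. By \eqref{expand},
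\begin{equation}\label{hidden}
\Delta v\equiv0,\qquad\dot\Delta=J(u)\Delta,\qquad\Delta\neq0 .
\end{equation}

Define $H(t,u'):=\Delta(t)^\top f(\bar z(t),u')$, which is affine in $u'$. The point $\bar z(t)$ is nearest to $\bar x(t)$ in the closure of $R$. That closure contains every backward solution from $\bar z(t)$, by continuity, and it contains the whole curve $\bar z$. Differentiating the distance to $\bar x(t)$ along these curves gives
\begin{equation}\label{extremal}
H(t,u')\geq0\;\;\text{for all }t,u',\qquad H(t,u(t))=0\;\;\text{a.e.}
\end{equation}

\emph{Step 4: no such pair exists.} For the buck converter, \eqref{hidden} gives $\Delta i=0$, hence $\Delta=0$. For the boost and buck--boost converters it gives $s=0$ a.e. Then $Cv\dot v=-P$ for all times, which is impossible.

For the \'Cuk converter, \eqref{hidden} gives $\Delta i_2\equiv0$ and $u\,\Delta v_1=0$ a.e. At a zero of $\Delta v_1$ one has $H(t,1)=E\,\Delta i_1$, so $\Delta i_1>0$ there. On a maximal interval where $\Delta v_1\neq0$, the input is zero a.e., and $(\Delta i_1,\Delta v_1)$ is a harmonic oscillator. Such an interval lasts half a period, so $\Delta i_1$ would have opposite signs at its two ends. Hence $\Delta v_1\equiv0$. This forces $s=0$ a.e., and then $L_1\dot i_1=E$ contradicts boundedness.

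For the SEPIC, let $\psi:=\Delta i_1+\Delta i_2$. Then \eqref{hidden} gives $s\psi=0$ a.e. Recall that the derivative of an absolutely continuous function vanishes a.e. on its zero set. So at almost every time with $s>0$,
$$
\psi=0,\qquad\dot\psi=\Big(\frac{u}{L_2}-\frac{s}{L_1}\Big)\Delta v_1=0,\qquad C_1\Delta\dot v_1=\Delta i_1 .
$$
If $\Delta v_1$ vanished on a set of such times of positive measure, then $\Delta i_1$, and hence $\Delta$, would vanish a.e. on that set. Therefore $\Delta v_1\neq0$ at almost all of these times. It follows that $u/L_2=s/L_1$, so $u\in(0,1)$. By \eqref{extremal}, $H(t,\cdot)$ then vanishes identically. Its slope is $-(i_1+i_2)\Delta v_1$, where $i_1,i_2$ are the currents of $\bar z$. Thus $s(i_1+i_2)=0$ a.e. along $\bar z$, and again $Cv\dot v=-P$, which is impossible.

In every case $d(x(0))=0$. Finally, each point of $R$ is the initial state of a solution that reaches $x_\star$ and stays there, and $R$ is the interior of its closure. This proves (b).\qed

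\end{document}
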